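\documentclass{article}

\usepackage{amsthm,amsmath,amssymb,stmaryrd,dsfont}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\1}{\mathds{1}}
\newcommand{\ii}[2]{\llbracket #1,#2\rrbracket}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sg}{sg}
\DeclareMathOperator{\sign}{sign}
\let\epsilon=\varepsilon

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{defn}{Definition}[section]

\begin{document}

\title{Minimax guessing in categorical time series:\\ the cost of memory and of the alphabet}
\author{Claude}
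\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How well can one learn, from a single path of a categorical time series, to guess some of its symbols from others? Chazottes, Gallo and Takahashi showed that if the transition kernel has summable variations, a counting rule has excess risk $\mathcal O(\sqrt{\log n/n})$, whatever the alphabet.

We determine the minimax risk on an infinite alphabet, up to constants, under an arbitrary bound on the variations. The counting rule always attains it. When the variation of order $k$ is at most $\lambda/k$, the rate is $n^{-1/2}$ for $\lambda<1/2$, it is $n^{\lambda-1}$ for $1/2<\lambda<1$, and uniform learning is impossible for $\lambda>1$.

We also show that the size of the alphabet can matter. Each dyadic time scale contributes one term to the risk, and for regular bounds an alphabet of $q$ letters realizes essentially the $q$ largest terms. In particular, there are bounds on the variations under which the minimax rate is $n^{-1/2}$ on every finite alphabet and strictly slower on an infinite one.
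\end{abstract}

\section{Introduction}

To predict the next symbol of a sequence, or to fill in a missing one, it is enough to know which symbol is most likely. One may therefore hope to guess well even when the alphabet is too large, and the memory too long, for the transition probabilities to be estimated.

For Markov chains, the minimax risks of estimating these probabilities and of predicting under logarithmic loss grow with the number of states \cite{WK,HOP,HJW}. Chazottes, Gallo and Takahashi \cite{CGT} proposed a risk adapted to guessing and showed that it behaves differently. They consider chains of unbounded memory whose kernel has summable variations. For the rule that returns the most frequent completion seen in the sample, they prove a bound of order $\sqrt{\log n/n}$ on any countable alphabet. They also prove a lower bound of order $n^{-1/2}$, using independent sequences. This leaves two questions. How does the difficulty of guessing depend on the memory? And is the alphabet irrelevant to guessing in general, or only when the memory is short?

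The concentration inequalities used in this area do not answer these questions. They assume summable variations, a contraction condition, or an integrable coupling time \cite{CGT23,AD,CGT26}. Gallesco and Takahashi \cite{GT} obtain mixing rates for non-summable variations, but under a $\chi^2$ condition on the kernel, which restricts the behavior of small transition probabilities. None of these results gives a lower bound valid for all estimators.

We answer the first question for every bound $v=(v_k)$ on the variations. On an infinite alphabet, the minimax risk is of order
\begin{equation}\label{eq:intro}
\frac1{\sqrt n}\sum_{j:\,2^j\le n}\frac{2^{j/2}}{N_{2^j}},
\qquad\text{where}\quad N_m=\sum_{k<m}\,\prod_{i<k}(1-v_i),
\end{equation}
and the counting rule attains it without knowing $v$. It follows that summability is not needed for the rate $n^{-1/2}$. It also follows that uniform learning is possible exactly when $N_m\to\infty$, a condition of the type introduced by Harris \cite{Harris} and Berbee \cite{Berbee} to prove uniqueness of the stationary law.

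For the second question, we show that the alphabet can change the rate. If $v$ is regular and there are $q$ letters, the sum in \eqref{eq:intro} must be replaced by the sum of its $q$ largest terms, up to a factor $(\log\log n)^3$. At $v_k=1/(2k)$, for instance, the risk grows essentially linearly in $q$ until $q$ reaches $\log n$.

The general upper bound combines known tools: the coupling of Bressaud, Fern\'andez and Galves \cite{BFG}, the dyadic variance estimate of Peligrad and Utev \cite{PU}, which builds on \cite{MW}, and the $\ell^2$ argument of \cite{KW,CGT}. Our main contributions are the lower bounds and the upper bound for finite alphabets. The lower bounds use random windows as in \cite{Kalikow,CFF} and majority votes as in \cite{BK}. We arrange that all time scales amplify the same undetectable bias, and then apply Le Cam's method \cite{Yu}. The finite-alphabet bound rests on the observation that a scale $m$ contributes only if some letter has conditional probability close to $1/m$. After a given past, one letter can do this for only a few scales.

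Section \ref{sec:problem} recalls the guessing problem and Section \ref{sec:results} states the results. Section \ref{sec:examples} works out examples. The proofs occupy Section \ref{sec:proofs} and two short appendices.

\section{The guessing problem}\label{sec:problem}

\paragraph{Notation.}
The alphabet $\A$ is finite or countably infinite. We write $\ii mn=[m,n]\cap\Z$, $X_m^n=(X_m,\dots,X_n)$ and $X_\Lambda=(X_i)_{i\in\Lambda}$. We fix disjoint finite sets $D,G\subset\Z$, the \emph{data set} and the \emph{guess set}, with $G\ne\emptyset$. After a translation we may put
\[
\Lambda=D\cup G,\qquad \min\Lambda=1,\qquad L=\max\Lambda,\qquad K=|\Lambda|.
\]
The sample size always satisfies $n\ge 2L\vee16$.

\paragraph{The risk.}
Let $(X_t)_{t\in\Z}$ be stationary with law $\P$, and let $\nu(b,a)=\P(X_D=b,X_G=a)$. An estimator is a map $\psi:\A^n\times\A^D\to\A^G$. It is trained on $X_1^n$ and then used to guess $Y_G$ from $Y_D$, where $Y$ is an independent copy of $X$. The excess risk of \cite{CGT} can be written
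\begin{equation}\label{eq:risk}
R(\psi;\P)=\sup_{b\in\A^D}\E\Big[\max_{a\in\A^G}\nu(b,a)-\nu\big(b,\psi(X_1^n,b)\big)\Big].
\end{equation}

\paragraph{The estimator.}
All our upper bounds concern the estimator of \cite{CGT}.

\begin{defn}
For $\omega\in\A^\Lambda$, let
\[
\hat\nu(\omega)=\frac1{n-L+1}\sum_{i=0}^{n-L}\1\{X_{\Lambda+i}=\omega\}.
\]
The \emph{counting rule} $\hat f_n$ maps $b$ to a maximizer of $a\mapsto\hat\nu(b,a)$, with ties broken in any fixed way.
\end{defn}

\section{Assumptions and statement of the results}\label{sec:results}

A \emph{kernel} assigns measurably to each past $x\in\A^{\{-1,-2,\dots\}}$ a probability $p(\cdot|x)$ on $\A$. Its variation of order $k\ge0$ is
\[
\Var_k(p)=\sup\Big\{\frac12\sum_{a\in\A}|p(a|x)-p(a|y)| : x_{-i}=y_{-i}\text{ for }1\le i\le k\Big\}.
\]

\begin{defn}
A \emph{profile} is a non-increasing sequence $v=(v_k)_{k\ge0}$ in $[0,1)$. The class $\mathcal P(v,\A)$ consists of the stationary laws whose conditional probabilities given the past are given by a kernel with $\Var_k(p)\le v_k$ for all $k$. The minimax risk is
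\[
R_n^*(v,\A)=\inf_\psi\ \sup_{\P\in\mathcal P(v,\A)}R(\psi;\P).
\]
\end{defn}

We attach to a profile the quantities
\[
\Gamma_k=\prod_{i=0}^{k-1}(1-v_i),\qquad N_m=\sum_{k=0}^{m-1}\Gamma_k,\qquad w_j=\frac{2^{j/2}}{N_{2^j}},
\]
so that $\Gamma_0=N_1=w_0=1$. Assumption A of \cite{CGT} is the case $\lim_k\Gamma_k>0$. We call $w_j$ the \emph{weight} of scale $j$, and we put
\[
W(n)=\sum_{j:\,2^j\le n}w_j .
\]
Let $W_q(n)$ be the sum of the $q$ largest terms of $W(n)$, or all of $W(n)$ if there are fewer than $q$ terms.

The weights have a simple meaning. The past can affect a fraction of about $1/N_m$ of the next $m$ symbols. A coin tossed once every $m$ steps can have a bias of order $\sqrt{m/n}$ without being detected in the sample. For $m=2^j$, the product of these two numbers is $w_j/\sqrt n$.

Below, $c$ and $C$ are positive constants that depend only on $v$, $D$ and $G$, and never on $n$, $\A$ or $\P$. They may change from line to line. The sign $\asymp$ means that the ratio of the two sides lies between two such constants.

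\begin{thm}\label{thm:upper}
For every profile $v$, every alphabet $\A$ and every $\P\in\mathcal P(v,\A)$,
\[
R(\hat f_n;\P)\le\frac{64\sqrt L+16K\,W(n)}{\sqrt n}.
\]
\end{thm}

The next theorem shows that no estimator has a better rate, for any profile.

\begin{thm}\label{thm:lower}
Let $v$ be any profile. If $\A$ is infinite, then
\begin{equation}\label{eq:lowerinf}
R_n^*(v,\A)\ge c\,\frac{W(n)}{\sqrt n}.
\end{equation}
If $|\A|\ge5$, then
\begin{equation}\label{eq:lowerfive}
R_n^*(v,\A)\ge c\,\frac{W_1(n)}{\sqrt n}.
\end{equation}
If $|\A|\ge2$, then $R_n^*(v,\A)\ge c/\sqrt n$.
\end{thm}

\begin{coro}\label{cor:rate}
Let $v$ be any profile.
\begin{enumerate}
\item[(i)] On an infinite alphabet, $R_n^*(v,\A)\asymp W(n)/\sqrt n$, and the counting rule attains this rate. The rate is $n^{-1/2}$ if and only if $\sum_jw_j<\infty$.
\item[(ii)] If $|\A|\ge5$, then $R_n^*(v,\A)\to0$ if and only if $\sum_k\Gamma_k=\infty$.
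\end{enumerate}
\end{coro}

Since $W(n)\le(1+\log_2n)W_1(n)$, passing from five letters to infinitely many costs at most a logarithmic factor. To describe this cost, call a profile \emph{regular} if
\[
0<\liminf_{k\to\infty}kv_k\le\limsup_{k\to\infty}kv_k<1 .
\]

\begin{thm}\label{thm:finite}
Let $v$ be regular and let $5\le|\A|=q<\infty$. Then
\[
c\,\frac{W_q(n)}{\sqrt n}\le R_n^*(v,\A)\le\sup_{\P\in\mathcal P(v,\A)}R(\hat f_n;\P)\le C(\log\log n)^3\,\frac{W_q(n)}{\sqrt n}.
\]
\end{thm}

For the following profiles the iterated logarithm can be removed, and finite and infinite alphabets have different exact rates.

\begin{coro}\label{cor:separation}
Let $0<\gamma<1$, and let $v$ be a profile with
\[
v_k=\frac1{2k}-\frac{\gamma}{k\log k}\quad\text{for all large }k .
\]
If $\A$ is infinite, then $\sqrt n\,R_n^*(v,\A)\asymp(\log n)^{1-\gamma}$. If $2\le|\A|=q<\infty$, then
\[
c\,(q\wedge\log n)^{1-\gamma}\le\sqrt n\,R_n^*(v,\A)\le C\,q^{1-\gamma}(\log q)^3 .
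\]
\end{coro}

Thus the rate is $n^{-1/2}$ on each finite alphabet, but no estimator achieves it with a constant independent of the alphabet. We do not know the best power of $\log\log n$ in Theorem \ref{thm:finite}, and we have not optimized the dependence on $D$ and $G$.

\section{Examples}\label{sec:examples}

\paragraph{Summable variations.}
If $\Gamma=\lim_k\Gamma_k>0$, then $N_m\ge1\vee m\Gamma$, and hence $W(n)\le7/\sqrt\Gamma$. Theorem \ref{thm:upper} then removes the logarithmic gap in \cite{CGT}, for all the models listed there.

\paragraph{Harmonic variations.}
If $v_k=\lambda/k+\mathcal O(k^{-2})$, then $\Gamma_k\asymp k^{-\lambda}$ for $k\ge1$. On an infinite alphabet we obtain five regimes.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccccc}
 & $\lambda<\frac12$ & $\lambda=\frac12$ & $\frac12<\lambda<1$ & $\lambda=1$ & $\lambda>1$\\\hline
$R_n^*(v,\A)\asymp$ & $n^{-1/2}$ & $n^{-1/2}\log n$ & $n^{\lambda-1}$ & $1/\log n$ & $1$
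\end{tabular}
\end{center}
For $\lambda\ne1/2$ we have $W(n)\asymp W_1(n)$, so the same rates hold on every alphabet with at least five letters. For $\lambda=1/2$ all weights are of order one. With $q$ letters, the rate is then $(q\wedge\log n)/\sqrt n$ up to a factor $(\log\log n)^3$.

\paragraph{Convex mixtures of Markov chains.}
Let $p=\sum_{k\ge0}\lambda_kp^{[k]}$, where $(\lambda_k)$ is a probability vector with $\lambda_0>0$ and $p^{[k]}$ is any Markov kernel of order $k$. Then $\Var_k(p)\le v_k:=\sum_{i>k}\lambda_i$. The processes built in our lower bounds have this form. Our results therefore also give the minimax rate over all mixtures with prescribed coefficients $(\lambda_k)$. The finite mean $\sum_kk\lambda_k$ required in \cite{CGT} is not needed.

\paragraph{Poisson regression.}
Let $p(\cdot|x)$ be the Poisson law with mean
\[
\exp\Big(-\sum_{i\ge1}\beta_i\,(x_{-i}\wedge M)\Big),\qquad 0\le\beta_i\le\frac{\lambda}{Mi^2}.
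\]
The means lie in $(0,1]$, so $\Var_0(p)\le1-e^{-1}$ and $\Var_k(p)\le\lambda/k$ for $k\ge1$. Every stationary version is therefore learned at rate $n^{-1/2}$ when $\lambda<1/2$. Our lower bounds do not apply to this parametric family. They use letters whose conditional probabilities are comparable to the variations, and kernels with small $\chi^2$ variations mix faster \cite{GT}.

\section{Proofs}\label{sec:proofs}

We use the following construction, which goes back to \cite{Kalikow,CFF}. Let $V=(V_t)_{t\in\Z}$ be independent uniform variables on $[0,1]$. The \emph{range} of the site $t$ is
\[
\ell_t=\#\{k\ge0:V_t<v_k\},\qquad\text{so that}\quad\P(\ell_t>k)=v_k .
\]
The \emph{cone} of $t$ is the smallest set that contains $t$ and, together with any site $s$, contains $\ii{s-\ell_s}s$. It is an interval $\ii{t-\Theta_t}t$, possibly infinite. Let $\cR$ be the set of $t\ge0$ whose cone contains $0$, and put
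\[
u_k=\P(k\in\cR)=\P(\Theta_0\ge k),\qquad U_m=\sum_{k<m}u_k .
\]
The sequence $(u_k)$ is non-increasing. The properties of $\cR$ that we need are collected in Appendix \ref{app:renewal}.

We write $\F_t=\sigma(X_s:s\le t)$. The law of the chain whose history up to time $0$ is $x$ is denoted by $\P^x$.

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

Let $g:\A^\Lambda\to[-1,1]$ and put
\[
f_t=g(X_{\Lambda+t-L})-\E g(X_\Lambda),\qquad S_m=\sum_{t=1}^mf_t,\qquad F_m=\E[S_m|\F_0].
\]
Thus $f_t$ is a function of $X_{t-L+1}^t$, and $|f_t|\le2$. Let $\sigma_j=2^{-j/2}\|S_{2^j}\|_2$. Writing $m$ in base two gives
\begin{equation}\label{eq:binary}
\|S_m\|_2\le4\sqrt m\max_{2^j\le m}\sigma_j .
\end{equation}

Since $\hat f_n(b)$ maximizes $\hat\nu(b,\cdot)$, the difference inside the expectation in \eqref{eq:risk} is at most $\sqrt2\,\|\hat\nu-\nu\|_{\ell^2}$. Take the values of $g$ to be independent fair signs, and let $m=n-L+1\ge n/2$. Then the average over $g$ of $\|S_m\|_2^2/m^2$ equals $\E\|\hat\nu-\nu\|_{\ell^2}^2$. By \eqref{eq:binary},
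\begin{equation}\label{eq:reduction}
R(\hat f_n;\P)\le\frac8{\sqrt n}\,\sup_g\,\max_{2^j\le n}\sigma_j .
\end{equation}

Now couple $X\sim\P^x$ and $Y\sim\P^y$ as in Lemma \ref{lem:renewal}(iii). The two values of $f_t$ differ by at most $2$. They coincide unless $t<L$ or $\Lambda+t-L$ meets $\cR\cap\ii1m$. By Lemma \ref{lem:renewal}(i),
\begin{equation}\label{eq:coupled}
\E|S_m(X)-S_m(Y)|\le2(m\wedge L)+2KU_m\le2(m\wedge L)+\frac{4Km}{N_m}.
\end{equation}
Averaging over $y$ shows that the same bound holds for $\|F_m\|_\infty$.

Let $m=2^j$ and $S_m^-=f_{1-m}+\dots+f_0$. Stationarity gives
\begin{equation}\label{eq:doubling}
\sigma_{j+1}^2=\sigma_j^2+\frac1m\,\E[S_m^-F_m]\le\Big(\sigma_j+\frac{\|F_m\|_\infty}{2\sqrt m}\Big)^2 .
\end{equation}
Hence $\sigma_{j+1}\le\sigma_j+2^{-j/2}(2^j\wedge L)+2Kw_j$. We have $\sigma_0\le1$ and $\sum_j2^{-j/2}(2^j\wedge L)\le7\sqrt L$. Therefore $\sigma_j\le8\sqrt L+2KW(n)$ whenever $2^j\le n$, and \eqref{eq:reduction} concludes the proof. \qed

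\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We use Le Cam's argument in the following form. Let $\P_+,\P_-\in\mathcal P(v,\A)$, and suppose that the two laws of $X_1^n$ are within $1/2$ in total variation. Suppose also that, for some $b$ and some $a_+\ne a_-$,
\begin{equation}\label{eq:gap}
\nu_\pm(b,a_\pm)-\nu_\pm(b,a)\ge\Delta\quad\text{for all }a\ne a_\pm .
\end{equation}
Every estimator satisfies $\P_+(\psi(X_1^n,b)\ne a_+)+\P_-(\psi(X_1^n,b)\ne a_-)\ge1/2$. Thus $R_n^*(v,\A)\ge\Delta/4$.

As in \cite{CGT}, independent sequences give the bound $c/\sqrt n$. Indeed, take independent signs of mean $\pm\theta$, with $\theta=1/(2\sqrt n)$. The two laws are close enough by Lemma \ref{lem:coins}(i), and the two constant words satisfy \eqref{eq:gap} with $\Delta=4^{-K}\theta$. If $v_L=0$, then $W(n)\le C$ and the theorem is proved.

From now on $v_L>0$. Put
\[
\alpha=\frac{v_L}2\wedge2^{-K-2},\qquad v'_k=v_k\wedge\alpha .
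\]
Primes denote objects built from the profile $v'$ and the same variables $V$. Either $v'_k=v_k$ for all large $k$, or $v'\equiv\alpha$ and $N'_m\le1/\alpha$. In both cases
\begin{equation}\label{eq:prime}
N'_m\le CN_m\quad\text{for all }m .
\end{equation}
Call $t$ a \emph{relay} if $V_t<\alpha$. All other sites have $\ell'_t=0$.

We shall let the relays pass messages to each other. The letters that encode these messages are too rare to be good guesses. The next lemma transfers a bias in the messages to two frequent letters.

\begin{lem}\label{lem:display}
Let $\B$ be a finite set, let $*\notin\B$, and let $\sg:\B\cup\{*\}\to\{-1,0,1\}$ with $\sg(*)=0$. Under each of two measures $\P_\pm$, let $(\zeta_t)$ be i.i.d.\ and independent of $V$. Suppose that a $\B\cup\{*\}$-valued process $Z$ has the following properties.
\begin{enumerate}
\item[(a)] $Z_t$ is a fixed measurable function of $(V_{t-i},\zeta_{t-i})_{i\ge0}$, and $Z_t\ne*$ exactly at the relays.
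\item[(b)] At a relay, $Z_t$ is a fixed measurable function of $V_t$, $\zeta_t$ and the $\ell'_t$ preceding symbols of $Z$.
\item[(c)] $\E_\pm\sg(Z_0)=\pm\mu$, where $\mu\ge0$.
\item[(d)] The two laws of $(V,Z_{1-L}^n)$ are within $1/2$ in total variation.
\end{enumerate}
Then $R_n^*(v,\A)\ge c\mu$ whenever $|\A|\ge|\B|+2$.
\end{lem}

\begin{proof}
Regard $\B$ as a subset of $\A$, and identify two other letters with the signs $\pm1$. Call $t$ a \emph{display} if $\alpha\le V_t<2\alpha$ and the last relay before $t$ is $t-L$. At relays, set $X_t=Z_t$. At the other sites, let the $X_t$ be signs that are conditionally independent given $(V,\zeta)$, with mean $\sg(Z_{t-L})$ at displays and mean $0$ elsewhere. The process $X$ is stationary, and by (d) the two laws of $X_1^n$ are within $1/2$.

Each $Z_s$ can be read from $X_s$. Hence $X_t$ is produced from randomness independent of the past by a rule that reads $\ell'_t$ symbols if $V_t<\alpha$, reads $L$ symbols if $\alpha\le V_t<2\alpha$, and reads none otherwise. Extend this rule in any fixed way to strings that never occur. Since $2\alpha\le v_L$, it never reads more than $\ell_t$ symbols. So its kernel has $\Var_k\le\P(\ell_t>k)=v_k$, and both laws of $X$ belong to $\mathcal P(v,\A)$.

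Two displays are more than $L$ apart, so $\Lambda$ contains at most one. For $t\in\Lambda$, let $E_t$ be the event that $\alpha\le V_t<2\alpha$ and that $\ii{t-L+1}{t}\cup\Lambda$ contains no relay. This event involves only sites after $t-L$, so it is independent of $Z_{t-L}$. Consequently, for $\omega\in\{\pm1\}^\Lambda$,
\[
\nu_\pm(\omega)=2^{-K}\Big((1-\alpha)^K\pm\mu\sum_{t\in\Lambda}\P(E_t)\,\omega_t\Big),
\]
where $\alpha(1-\alpha)^{2L}\le\P(E_t)\le\alpha$.

Take $b\equiv1$ and $a_\pm\equiv\pm1$. Then \eqref{eq:gap} holds with $\Delta=c\mu$ for all other words $a\in\{\pm1\}^G$. Any remaining word has $\nu_\pm(b,a)\le\alpha$, whereas
\[
\nu_\pm(b,a_\pm)\ge2^{-K}(1-2K\alpha)\ge2^{-K-1}\ge2\alpha .
\]
As $\mu\le1$, inequality \eqref{eq:gap} holds for these words too.
\end{proof}

In the constructions below, $(\xi_t)$ are independent signs, independent of $V$, with mean $\pm\theta$ under $\P_\pm$. We take $\zeta_t=\xi_t$ unless stated otherwise, and we put $\sign(0)=0$. In each case the two expectations in (c) are opposite by symmetry.

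\paragraph{Proof of \eqref{eq:lowerinf}.}
Each relay records all the signs that it can learn. Put $\tilde\xi_t=\xi_t\1\{t\text{ is a relay}\}$. At a relay, let $Z_t$ be the word
\[
Z_t=\big(\tilde\xi_t,\tilde\xi_{t-1},\dots,\tilde\xi_{t-(\Theta'_t\wedge n)}\big),
\]
and let $\sg(Z_t)$ be the sign of the sum of its entries. The cone of $t$ is the union of $\{t\}$ and the cones of the $\ell'_t$ preceding sites. So $Z_t$ is obtained by merging $\xi_t$ with the words written at these sites and truncating, where $*$ is read as the word $(0)$. This proves (a) and (b).

Given $V$, the string $Z_{1-L}^n$ depends on at most $3n$ of the $\xi_t$. By Lemma \ref{lem:coins}(i), property (d) holds with $\theta=1/(4\sqrt n)$.

Let $M$ be the number of relays in $\ii{-(\Theta'_0\wedge n)}0$. Lemma \ref{lem:coins}(ii), applied conditionally on $V$, gives $\mu\ge\frac\theta4\E\sqrt M$. Moreover,
\[
\sqrt M\ge\sum_{i=1}^M\frac1{2\sqrt i}\ge\sum_{k=0}^n\frac{\1\{\Theta'_0\ge k\}\,\1\{V_{-k}<\alpha\}}{2\sqrt{k+1}} .
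\]
The event $\{\Theta'_0\ge k\}$ depends only on $V_{-k+1},\dots,V_0$. Therefore
\[
\mu\ge\frac{\alpha\theta}8\sum_{k=0}^n\frac{u'_k}{\sqrt{k+1}} .
\]
On the other hand, \eqref{eq:prime} and Lemma \ref{lem:renewal}(i) give
\[
W(n)\le C\sum_{2^j\le n}2^{-j/2}U'_{2^j}\le C\sum_{k<n}\frac{u'_k}{\sqrt{k+1}} .
\]
Thus $\mu\ge cW(n)/\sqrt n$, and Lemma \ref{lem:display} applies.

\paragraph{Proof of \eqref{eq:lowerfive}.}
Fix $m=2^j\le n$. Let $\B$ be a copy of $\{-1,0,1\}$, with $\sg$ the identity. Using an additional independent coin, included in $\zeta_t$, declare each relay to be a \emph{source} with probability $1/m$. A source writes $\xi_t$. Any other relay copies the latest symbol $\pm1$ among the $\ell'_t$ preceding symbols, and writes $0$ if there is none. Running this rule from the last source defines $Z_t$, and (a) and (b) hold.

Every symbol $\pm1$ is a copy of the sign at the last source. The sites carrying such a symbol form a stationary renewal process, independent of $\xi$. If the last of them before $t$ is $t-1-k$, then $t$ is one of them with probability at least $v'_k\vee(\alpha/m)$. The mean gap is thus at most
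\[
N'_m+\Gamma'_m\,\frac m\alpha\le\frac{2N'_m}\alpha,
\]
and so $\mu\ge\alpha\theta/(2N'_m)$.

Given $V$ and the sources, $Z_{1-L}^n$ depends on a number of signs whose mean is at most $1+2n/m\le3n/m$. By Lemma \ref{lem:coins}(i) and Jensen's inequality, (d) holds with $\theta=\frac14\sqrt{m/n}$. With \eqref{eq:prime} we get $\mu\ge cw_j/\sqrt n$. Apply Lemma \ref{lem:display} and maximize over $j$. \qed

\subsection{Proof of Corollary \ref{cor:rate}}

Part (i) follows from Theorems \ref{thm:upper} and \ref{thm:lower}, since $W(n)\ge1$. For (ii), note that
\[
\frac1{\sqrt2\,N_n}\le\frac{W_1(n)}{\sqrt n}\le\frac{W(n)}{\sqrt n}=\sum_{2^j\le n}\sqrt{\frac{2^j}n}\;\frac1{N_{2^j}} .
\]
The right side tends to zero if $N_m\to\infty$. Otherwise the left side is bounded away from zero. \qed

\subsection{Proof of Theorem \ref{thm:finite}: the lower bound}

We keep the notation of Section \ref{sec:lower}. The profile $v'$ is regular, because it agrees with $v$ for large $k$. We now let the relays transmit only a majority vote and the scale on which it was taken.

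Let $m=\lfloor\eta n\rfloor$, and call a scale $j$ \emph{admissible} if $j\ge j_0$ and $2^j\le m$. The constants $\eta\in(0,1)$ and $j_0$ are chosen below. Let $\cJ$ consist of the $\lfloor(q-4)/6\rfloor$ admissible scales of largest weight, or of all admissible scales if there are fewer. At most $C$ scales with $2^j\le n$ are not admissible, so
\[
W_q(n)\le6\sum_{j\in\cJ}w_j+CW_1(n).
\]
In view of \eqref{eq:lowerfive}, we may assume $\cJ\ne\emptyset$, and it suffices to prove that $R_n^*(v,\A)\ge cn^{-1/2}\sum_{j\in\cJ}w_j$.

\paragraph{The process.}
For $j\in\cJ$, call a relay $t$ a \emph{$j$-voter} if $\ell'_t\ge2^j$ and $\ii{t-2^j}{t-1}$ contains at least $\alpha2^{j-1}$ relays. Its vote is the pair $(j,y)$, where $y$ is the sign of the sum of $\xi_s$ over these relays.

A relay $t$ considers its own votes and the votes written at the $\ell'_t\wedge m$ preceding sites. It keeps one with the largest $j$. In case of a tie it prefers its own vote, and then the one written most recently. If there is no vote, it keeps $(-1,0)$. It writes $Z_t=(\xi_t,j,y)$, and we set $\sg(Z_t)=y$. This uses $|\B|=2(3|\cJ|+1)\le q-2$ letters, and (b) holds.

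The truncated ranges $\ell'_t\wedge m$ define their own cones and their own set $\cR''$. The gaps of $\cR''$ are distributed as those of $\cR'$, except that the first gap larger than $m$ ends the set. Such a gap has probability $\Gamma'_m$, and the mean of a gap truncated at $m$ is $N'_m$. By Lemma \ref{lem:regular},
\[
\E\max\cR''\le N'_m/\Gamma'_m\le Cm .
\]
In particular, the truncated cones are almost surely finite. The rule therefore determines $Z_t$ from the variables $(V_s,\xi_s)$ in the truncated cone of $t$, which proves (a).

The probability that some site $t\ge1-L$ has $-n$ in its truncated cone is at most $\P(\max\cR''\ge n/2)\le C\eta$. Choose $\eta$ so that this is at most $1/4$. Outside this event, which depends only on $V$, the string $Z_{1-L}^n$ involves at most $2n$ signs. By Lemma \ref{lem:coins}(i), (d) holds with $\theta=1/(8\sqrt n)$.

\paragraph{The bias.}
Let $T$ be the scale written at site $0$, with $T=-1$ if $0$ is not a relay. Both $T$ and the voter that produced the vote are functions of $V$. By Lemma \ref{lem:coins}(ii),
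\[
\mu\ge\frac\theta4\,\E\Big[\sqrt{\alpha2^{T-1}}\;\1\{T\ge0\}\Big]\ge c\,\theta\sum_{j\in\cJ}2^{j/2}\,\P(T\ge j).
\]

Fix $j\in\cJ$ and put $k=2^j$. Since $k\le m$, truncating the ranges does not affect the event $\{\Theta'_0\ge k\}$. Hence $T\ge j$ whenever $\Theta'_0\ge k$ and $\ii{-k}{-1}$ contains a $j$-voter. The first event has probability $u'_k$, which is at least $c/N_k$ by Lemma \ref{lem:regular} and \eqref{eq:prime}. By Chernoff's bound for the number of relays in a window, the second has probability at least
\[
1-(1-v'_k)^k-ke^{-\alpha k/8}.
\]
This is at least $c$ if $j_0$ is large, because $\liminf kv'_k>0$.

Both events are decreasing in finitely many of the independent variables $V_t$, so they are positively correlated by Harris's inequality \cite{Harris60}. Thus $\P(T\ge j)\ge c/N_{2^j}$, and $\mu\ge cn^{-1/2}\sum_{j\in\cJ}w_j$. Lemma \ref{lem:display} concludes the proof. \qed

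\subsection{Proof of Theorem \ref{thm:finite}: the upper bound}

The argument is valid for all $q\ge2$. We return to the notation of Section \ref{sec:upper}; no constant depends on $g$. For a scale $j$, put
\[
m=2^j,\qquad B=\frac m{N_m}=w_j\sqrt m,\qquad H=H_j=\max_{i\le j}(\sigma_i\vee w_i).
\]
Then $1\le B\le H\sqrt m$. The sequence $r/N_r$ is non-decreasing. Hence \eqref{eq:binary}, \eqref{eq:coupled} and the triangle inequality give
\begin{equation}\label{eq:apriori}
\|S_r\|_2\le CH\sqrt r\quad\text{and}\quad\|F_r\|_\infty\le CB\qquad\text{for all }r\le3m .
\end{equation}
The next proposition says that the second bound is far from typical, except on about $q$ scales.

\begin{prop}\label{prop:few}
There are a constant $j_0\ge2$ and numbers $\epsilon_j\in[0,1]$, $j\ge j_0$, such that
\[
\|F_{2^j}\|_1\le C\,2^{j/2}\big(w_j\epsilon_j+H_j\,j^{-3}\big)
\quad\text{and}\quad
\sum_{j=j_0}^J\epsilon_j\le Cq(\log J)^2\ \text{ for all }J\ge j_0 .
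\]
\end{prop}

\begin{proof}
Let $\kappa\in(0,1/2]$ be given by Lemma \ref{lem:regular}, and put
\[
\delta=j^{-3/\kappa},\qquad h=\lceil\delta^2m\rceil,\qquad t=\lceil\delta^3m\rceil .
\]
Choose $j_0$ so large that $L\le t\le h/3$ and $\sup_ssv_s\le j^8$ for all $j\ge j_0$. We expand $S_m$ along the filtration of \emph{finite} pasts $\G_s=\sigma(X_{1-L}^s)$. With $d_s=\E[S_m|\G_s]-\E[S_m|\G_{s-1}]$, we have $S_m=\E[S_m|\G_t]+\sum_{t<s\le m}d_s$. Therefore
\begin{equation}\label{eq:split}
\|F_m\|_1\le\big\|\E[S_m|\G_t]\big\|_1+\sum_{t<s\le m}\big\|\E[d_s|\F_{s-1}]\big\|_1 .
\end{equation}

\emph{Step 1: a short window says little about $S_m$.}
Let $\Pi_i=\E[\,\cdot\,|\F_i]-\E[\,\cdot\,|\F_{i-1}]$. Put $\pi_k=\|\Pi_0(f_0+\dots+f_k)\|_2$ for $k\ge0$, and $\pi_k=0$ for $k<0$. By orthogonality and stationarity,
\begin{equation}\label{eq:pi}
\sum_{k<r}\pi_k^2=\sum_{i=1}^r\|\Pi_iS_r\|_2^2\le\|S_r\|_2^2\le CH^2r\qquad(r\le3m).
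\end{equation}
Also $\|\Pi_iS_r\|_2\le\pi_{r-i}+\pi_{-i}$ for every $i$. So $\Delta_r=\E[S_r|\F_h]-\E[S_r|\F_{-h}]$ satisfies
\[
\|\Delta_r\|_2^2\le2\sum_{k=r-h}^{r+h-1}\pi_k^2+2\sum_{k<h}\pi_k^2 .
\]
Average over $r\in\ii m{m+\lfloor\delta m\rfloor}$ and use \eqref{eq:pi}. This yields an $r$ in that interval with $\|\Delta_r\|_2^2\le CH^2h/\delta\le CH^2\delta m$. For this $r$, \eqref{eq:apriori} also gives $\|S_r-S_m\|_2^2\le CH^2\delta m$.

The variable $Y=\E[S_r|\F_{-h}]$ is centered, and
\[
\|Y\|_\infty\le\|F_{r+h}\|_\infty+\|F_h\|_\infty\le CB .
\]
Let $\varphi$ be $\G_t$-measurable with $|\varphi|\le1$. Start the coupling of Lemma \ref{lem:renewal}(iii) at time $-h$. Lemmas \ref{lem:renewal}(ii) and \ref{lem:regular} give
\[
\big|\E[\varphi|\F_{-h}]-\E\varphi\big|\le\frac{2N_{t+L}}{N_{h+2-L}}\le C\delta^\kappa .
\]
Hence $|\E[Y\varphi]|\le CB\delta^\kappa$ for all such $\varphi$, which means that $\|\E[Y|\G_t]\|_1\le CB\delta^\kappa$. Since $\G_t\subset\F_h$,
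\[
\E[S_m|\G_t]=\E[S_m-S_r+\Delta_r+Y\,|\,\G_t].
\]
As $\sqrt\delta\le\delta^\kappa=j^{-3}$, the first term of \eqref{eq:split} is at most $CH\sqrt m\,j^{-3}$.

\emph{Step 2: frequent letters contribute little.}
Let
\[
p_s(a)=\P(X_s=a|\F_{s-1}),\qquad\bar p_s(a)=\P(X_s=a|\G_{s-1}).
\]
The law $\bar p_s$ is an average of the kernel over pasts that agree with the actual one on at least $s$ sites. So $p_s$ and $\bar p_s$ are within $v_s$ in total variation.

Write $d_s=e_s(X_s)$, where each $e_s(a)$ is $\G_{s-1}$-measurable and is set to $0$ when $\bar p_s(a)=0$. By \eqref{eq:apriori}, $\E[S_m|\G_s]$ differs from $S_s$ by at most $CB$. Hence $|d_s|\le CB$, and so $|e_s(a)|\le CB$ for all $a$. Since $\sum_a\bar p_s(a)e_s(a)=0$,
\begin{equation}\label{eq:drift}
\E[d_s|\F_{s-1}]=\sum_{a\in\A}\big(p_s(a)-\bar p_s(a)\big)\,e_s(a).
\end{equation}
Call $a$ \emph{rare} at time $s$ if $\bar p_s(a)\le j^8/s$, and \emph{frequent} otherwise. A frequent letter satisfies $e_s(a)^2\le sj^{-8}\,\E[d_s^2|\G_{s-1}]$. Using $v_s\le C/s$, the frequent letters in \eqref{eq:drift} contribute to \eqref{eq:split} at most
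\[
\sum_{t<s\le m}2v_s\sqrt s\,j^{-4}\|d_s\|_2\le Cj^{-4}\Big(\sum_{s\le m}\frac1s\Big)^{1/2}\|S_m\|_2\le CH\sqrt m\,j^{-3}.
\]

\emph{Step 3: a rare letter serves few scales.}
The event that $a$ is rare belongs to $\G_{s-1}$, and $\bar p_s(a)=\E[p_s(a)|\G_{s-1}]$. Therefore
\begin{align*}
\E\big[|p_s(a)-\bar p_s(a)|\,\1\{a\text{ rare}\}\big]
&=2\,\E\big[(p_s(a)-\bar p_s(a))_+\,\1\{a\text{ rare}\}\big]\\
&\le2\,\E\big[(p_s(a)\wedge v_s)\,\1\{s\,p_s(a)\le2j^8\}\big].
\end{align*}
The law of $p_s(a)$ does not depend on $s$. Define
\begin{align*}
\rho_s(M)&=\sum_{a\in\A}\E\big[(p_1(a)\wedge v_s)\,\1\{s\,p_1(a)\le M\}\big],\\
\epsilon_j&=1\wedge\sum_{t<s\le m}\rho_s(2j^8).
\end{align*}
If $\epsilon_j<1$, the rare letters contribute at most $CB\epsilon_j$ to \eqref{eq:split}. If $\epsilon_j=1$, we use $\|F_m\|_1\le CB$ instead. This proves the first assertion.

For every $z\in(0,1]$ and $M\ge2$,
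\[
\sum_{1\le s\le M/z}(z\wedge v_s)\le1+C\sum_{1/z<s\le M/z}\frac1s\le C\log M .
\]
Taking $z=p_1(a)$ and summing over the $q$ letters gives $\sum_{s\ge1}\rho_s(M)\le Cq\log M$. For $j\le J$ we have $\rho_s(2j^8)\le\rho_s(2J^8)$. Moreover, $s$ appears in the definition of $\epsilon_j$ only if $J^{-9/\kappa}2^j<s\le2^j$, which happens for at most $C\log J$ values of $j$. The second assertion follows.
\end{proof}

To use this $L^1$ bound in \eqref{eq:doubling}, we need a tail estimate for $S_m$. We obtain it by Ottaviani's classical argument. By \eqref{eq:coupled} and \eqref{eq:apriori}, there is $Q=CH\sqrt m\ge2$ such that $\E^x|S_r|\le Q$ for every past $x$ and every $r\le m$. Let $\tau$ be the first $r$ with $|S_r|>8Q$. Given $\F_\tau$, on $\{\tau\le m\}$, we have $|S_m-S_\tau|\le4Q$ with probability at least $3/4$. Hence
\[
\tfrac34\,\P^x(\tau\le m)\le\P^x(|S_m|>4Q)\le\tfrac14 .
\]
Since $|S_\tau|\le9Q$, restarting at $\tau$ and iterating gives $\P(|S_m|>9Qi)\le3^{-i}$ for every integer $i\ge0$.

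Take $i=\lceil3\log j\rceil$. For $j\ge j_0$, Proposition \ref{prop:few} yields
\begin{align*}
\big|\E[S_m^-F_m]\big|&\le9Qi\,\|F_m\|_1+\|F_m\|_\infty\,\E(|S_m|-9Qi)_+\\
&\le CmH_j\log j\,\big(w_j\epsilon_j+H_j\,j^{-3}\big).
\end{align*}
By the identity in \eqref{eq:doubling} and the inequality $\sigma_j\le H_j$,
\[
\sigma_{j+1}\le(1+Cj^{-2})H_j+Cw_j\epsilon_j\log j .
\]
Let $J=\lfloor\log_2n\rfloor$ and $\tilde H_j=H_j\vee W_1(n)$. For $j_0\le j<J$ we have $w_{j+1}\le W_1(n)$, and so
\[
\tilde H_{j+1}\le(1+Cj^{-2})\tilde H_j+Cw_j\epsilon_j\log j .
\]
Since $H_{j_0}\le C$, iteration and \eqref{eq:reduction} give
\begin{equation}\label{eq:master}
\sqrt n\,R(\hat f_n;\P)\le CW_1(n)+C\sum_{j_0\le j\le J}w_j\epsilon_j\log j .
\end{equation}
Finally, let $M=1\vee C(\log J)^2$, with $C$ as in Proposition \ref{prop:few}. The numbers $\epsilon_j/M$, $j\le J$, lie in $[0,1]$ and have sum at most $q$. Hence $\sum_{j\le J}w_j\epsilon_j\le MW_q(n)$, which proves the upper bound. \qed

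\subsection{Proof of Corollary \ref{cor:separation}}

The profile is regular. For $k\ge2$ we have $\Gamma_k\asymp k^{-1/2}(\log k)^\gamma$ and $N_k\asymp k^{1/2}(\log k)^\gamma$. Thus $w_j\asymp(j+1)^{-\gamma}$, and
\[
W(n)\asymp(\log n)^{1-\gamma},\qquad W_q(n)\asymp(q\wedge\log n)^{1-\gamma}.
\]
Corollary \ref{cor:rate} settles the infinite case. The lower bound for finite $q$ follows from Theorem \ref{thm:finite} if $q\ge5$, and from the last part of Theorem \ref{thm:lower} otherwise.

For the upper bound, group the terms of \eqref{eq:master} according to $2^i\le j<2^{i+1}$. By Proposition \ref{prop:few}, the $\epsilon_j$ in such a group have sum at most $2^i\wedge Cqi^2$. Therefore
\[
\sqrt n\,R(\hat f_n;\P)\le C+C\sum_{i\ge1}i\,2^{-\gamma i}\,(2^i\wedge qi^2)\le Cq^{1-\gamma}(\log q)^3,
\]
where we split the sum at $2^i=q$. \qed

\appendix

\section{The renewal coupling}\label{app:renewal}

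The first lemma is standard; see \cite{BFG,CFF}.

\begin{lem}\label{lem:renewal}
The set $\cR$ is a renewal process started at $0$, possibly terminating, whose gaps exceed $k$ with probability $\Gamma_k$. Moreover:
\begin{enumerate}
\item[(i)] $m/N_m\le U_m\le2m/N_m$ for all $m\ge1$.
\item[(ii)] $\P(\cR\cap\ii h{h+k-1}\ne\emptyset)\le N_k/N_{h+1}$ for all $h\ge0$ and $k\ge1$.
\item[(iii)] If $\Var_k(p)\le v_k$ for all $k$, then for any pasts $x,y$ one can couple $X\sim\P^x$, $Y\sim\P^y$ and $\cR$ so that $X_t=Y_t$ for all $t\ge1$ outside $\cR$.
\end{enumerate}
\end{lem}

\begin{proof}
A site $t\ge1$ lies in $\cR$ if and only if $\ii{t-\ell_t}{t-1}$ meets $\cR$. If the last point of $\cR$ before $t$ is $t-1-k$, this means that $V_t<v_k$. The first statement follows.

Decomposing according to the last point of $\cR$ in $\ii0t$ gives
\begin{equation}\label{eq:last}
\sum_{s=0}^tu_s\Gamma_{t-s}=1 .
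\end{equation}
Summing over $t<m$ gives $m\le U_mN_m$, and summing over $t<2m$ gives $U_mN_m\le2m$. This is (i).

Since $(u_k)$ is non-increasing, \eqref{eq:last} also gives $u_hN_{h+1}\le1$. The probability in (ii) equals $\sum_{i<k}u_{h+i}\Gamma_{k-1-i}\le u_hN_k$, which proves (ii).

For (iii), proceed by induction on $t$. If the last point of $\cR$ before $t$ is $t-1-k$, the two histories agree on their last $k$ sites. The two transition laws then dominate a common measure of mass $1-v_k$. When $V_t\ge v_k$, draw one symbol for both chains from this measure, normalized. Otherwise draw each symbol from its normalized remainder.
\end{proof}

\begin{lem}\label{lem:regular}
If $v$ is regular, there is $\kappa\in(0,1/2]$ such that, for all $1\le k\le m$,
\[
N_k\le Ck\Gamma_k,\qquad c\Big(\frac mk\Big)^{\kappa}\le\frac{N_m}{N_k}\le C\Big(\frac mk\Big)^{1-\kappa},\qquad u_k\ge\frac c{N_k}.
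\]
\end{lem}

\begin{proof}
Choose $\kappa$ such that $\kappa\le kv_k\le1-\kappa$ for all large $k$. Then
\[
c\,(k/m)^{1-\kappa}\le\Gamma_m/\Gamma_k\le C\,(k/m)^\kappa\qquad(1\le k\le m).
\]
The left inequality gives $\Gamma_i\le C\Gamma_k(k/(i+1))^{1-\kappa}$ for $0\le i<k$. Summing over $i$, we get $k\Gamma_k\le N_k\le Ck\Gamma_k$, and the bounds on $N_m/N_k$ follow.

Now fix an integer $M$ so large that $N_{Mk}\le MN_k/4$ for all $k$. By Lemma \ref{lem:renewal}(i),
\[
Mk\,u_k\ge U_{Mk}-U_k\ge\frac{4k}{N_k}-\frac{2k}{N_k}. \qedhere
\]
\end{proof}

\section{A lemma on biased signs}

\begin{lem}\label{lem:coins}
Let $\xi_1,\dots,\xi_k$ be independent signs with mean $\theta\in[0,1]$.
\begin{enumerate}
\item[(i)] The laws of $(\xi_i)_{i\le k}$ and $(-\xi_i)_{i\le k}$ are within $\theta\sqrt k$ in total variation.
\item[(ii)] If $k\theta^2\le1$, then $\E\sign(\xi_1+\dots+\xi_k)\ge\theta\sqrt k/4$.
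\end{enumerate}
\end{lem}

\begin{proof}
The Hellinger affinity of the two laws is $(1-\theta^2)^{k/2}$. Their distance is therefore at most $(1-(1-\theta^2)^k)^{1/2}\le\theta\sqrt k$.

For $k=2i+1$, the expectation in (ii) vanishes at $\theta=0$. When $k\theta^2\le1$, its derivative in $\theta$ is
\[
k\binom{2i}i4^{-i}(1-\theta^2)^i\ge\frac k{\sqrt{2k}}\cdot\frac12 .
\]
So the expectation is at least $\theta\sqrt{k/8}$. For even $k\ge2$, it is the same as for $k-1$, and $k-1\ge k/2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AD} P. Alquier and P. Doukhan. Empirical concentration for chains with infinite memory. arXiv:2610.32265, 2026.

\bibitem{Berbee} H. Berbee. Chains with infinite connections: uniqueness and Markov representation. \emph{Probab. Theory Related Fields}, 76:243--253, 1987.

\bibitem{BK} M. Bramson and S. Kalikow. Nonuniqueness in $g$-functions. \emph{Israel J. Math.}, 84:153--160, 1993.

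\bibitem{BFG} X. Bressaud, R. Fern\'andez and A. Galves. Decay of correlations for non H\"olderian dynamics. A coupling approach. \emph{Electron. J. Probab.}, 4, 1999.

\bibitem{CGT23} J.-R. Chazottes, S. Gallo and D. Y. Takahashi. Gaussian concentration bounds for stochastic chains of unbounded memory. \emph{Ann. Appl. Probab.}, 33, 2023. arXiv:2001.06633.

\bibitem{CGT} J.-R. Chazottes, S. Gallo and D. Y. Takahashi. Pathwise guessing in categorical time series with unbounded alphabets. arXiv:2501.06547, 2025.

\bibitem{CGT26} J.-R. Chazottes, S. Gallo and D. Y. Takahashi. Finitary coding and Gaussian concentration for random fields. arXiv:2602.14618, 2026.

\bibitem{CFF} F. Comets, R. Fern\'andez and P. A. Ferrari. Processes with long memory: regenerative construction and perfect simulation. \emph{Ann. Appl. Probab.}, 12:921--943, 2002.

\bibitem{GT} C. Gallesco and D. Y. Takahashi. Mixing rates for potentials of non-summable variations. \emph{Ergodic Theory Dynam. Systems}, 42, 2022. arXiv:2006.06824.

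\bibitem{HJW} Y. Han, S. Jana and Y. Wu. Optimal prediction of Markov chains with and without spectral gap. \emph{IEEE Trans. Inform. Theory}, 69, 2023.

\bibitem{HOP} Y. Hao, A. Orlitsky and V. Pichapati. On learning Markov chains. In \emph{Advances in Neural Information Processing Systems} 31, 2018.

\bibitem{Harris} T. E. Harris. On chains of infinite order. \emph{Pacific J. Math.}, 5:707--724, 1955.

\bibitem{Harris60} T. E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56:13--20, 1960.

\bibitem{Kalikow} S. Kalikow. Random Markov processes and uniform martingales. \emph{Israel J. Math.}, 71:33--54, 1990.

\bibitem{KW} A. Kontorovich and R. Weiss. Uniform Chernoff and Dvoretzky--Kiefer--Wolfowitz-type inequalities for Markov chains and related processes. \emph{J. Appl. Probab.}, 51:1100--1113, 2014.

\bibitem{MW} M. Maxwell and M. Woodroofe. Central limit theorems for additive functionals of Markov chains. \emph{Ann. Probab.}, 28:713--724, 2000.

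\bibitem{PU} M. Peligrad and S. Utev. A new maximal inequality and invariance principle for stationary sequences. \emph{Ann. Probab.}, 33:798--815, 2005.

\bibitem{WK} G. Wolfer and A. Kontorovich. Minimax learning of ergodic Markov chains. In \emph{Algorithmic Learning Theory}, 2019.

\bibitem{Yu} B. Yu. Assouad, Fano, and Le Cam. In \emph{Festschrift for Lucien Le Cam}, pages 423--435. Springer, 1997.

\end{thebibliography}

\end{document}
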